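\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\algname}[1]{\textsf{#1}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Convergence Proof for Byzantine-Robust Loopless SVRG}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The method \algname{BR-LSVRG} of Fedin and Gorbunov combines loopless \algname{SVRG} with robust aggregation to withstand Byzantine workers. On smooth strongly convex finite sums, it converges linearly to the solution if the batches are large enough, and to a neighborhood of the solution for any batchsize if the variance is bounded. We derive both theorems, with the original Lyapunov functions and slightly better constants, from one short argument. The point is that the Lyapunov function of loopless \algname{SVRG} loses, at every step, a multiple of the second moment of the gradient estimator. An attack can add back only a multiple of the variance of the same estimator. Comparing two coefficients therefore replaces the estimation of the aggregation error along the trajectory, and function values are not needed.
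\end{abstract}

\section{Introduction}

This note is concerned with the problem
\begin{equation}\label{eq:problem}
    \min_{x\in\R^d}\left\{f(x)=\frac1m\sum_{j=1}^m f_j(x)\right\},
\end{equation}
solved jointly by a server and $n$ workers, some of whom are \emph{Byzantine}: their messages may be arbitrary. Robust aggregation limits the damage they can do to a quantity proportional to the noise in the honest messages. This makes variance reduction a natural defense.

Fedin and Gorbunov \cite{fedin2023} implemented this idea with the \algname{SVRG} estimator \cite{johnson2013} and proved two theorems about the resulting method, \algname{BR-LSVRG}. Their analysis estimates the noise three times: once for the average of the honest messages, and once per theorem for their pairwise distances. It then assembles a separate Lyapunov recursion for each theorem.

\smallskip
\noindent\textbf{Contributions.} We prove both theorems at full strength from a single one-step inequality, \eqref{eq:key} below. All the noise is expressed through one single-sample estimator. The classical bound on its second moment is used once, and in reverse: it puts a \emph{negative} multiple of that moment into the recursion, and for large batches this term absorbs the attack. Apart from elementary facts, the proof needs only the textbook cocoercivity inequality.

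\subsection{Technical Preliminaries}

\paragraph{Notation.} The norm is Euclidean, $[t]=\{1,\ldots,t\}$, and $\EE_k$ is the expectation conditional on everything that happened before iteration $k$. By convexity of the squared norm,
\begin{equation}\label{eq:young}
    \|u+v\|^2\le\frac{\|u\|^2}{1-\alpha}+\frac{\|v\|^2}{\alpha}
    \qquad\text{for } u,v\in\R^d,\ \alpha\in(0,1).
\end{equation}

\paragraph{Byzantine workers.} An unknown set $\cG\subseteq[n]$ of $G\ge(1-\delta)n$ \emph{regular} workers, where $\delta<1/2$, follows the protocol and has access to every $\nabla f_j$. The other workers may see all messages, know the aggregation rule, and send whatever they like.

\paragraph{Robust aggregation.} The requirement on the server's rule is the one in \cite{fedin2023}. It presupposes $G\ge2$, and, as in \cite{fedin2023}, it is applied at each iteration conditionally on the past.

\begin{definition}[\cite{karimireddy2022,gorbunov2023}]\label{def:agg}
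A rule $\mathtt{ARAgg}$ is a $(\delta,c)$-agnostic robust aggregator if, for random vectors $x_1,\ldots,x_n$ and any number $\rho\ge0$, which is not given to the rule,
\[
    \frac{1}{G(G-1)}\sum_{i,l\in\cG}\EE\|x_i-x_l\|^2\le\rho^2
    \quad\Longrightarrow\quad
    \EE\|\widehat x-\overline x\|^2\le c\delta\rho^2,
\]
where $\widehat x=\mathtt{ARAgg}(x_1,\ldots,x_n)$ and $\overline x=\frac1G\sum_{i\in\cG}x_i$.
\end{definition}

\paragraph{Assumptions.} These also coincide with those of \cite{fedin2023}. The second one is needed only for the result with arbitrary batchsize.

\begin{assumption}\label{as:main}
Each $f_j$ is convex with an $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex, where $L,\mu>0$.
\end{assumption}

\begin{assumption}\label{as:var}
There is $\sigma\ge0$ with $\frac1m\sum_{j=1}^m\|\nabla f_j(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x\in\R^d$.
\end{assumption}

Let $x^*$ solve \eqref{eq:problem}, so that $\nabla f(x^*)=0$, and put
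\[
    D(x)=\frac1m\sum_{j=1}^m\|\nabla f_j(x)-\nabla f_j(x^*)\|^2.
\]
A convex function $\varphi$ on $\R^d$ with an $L$-Lipschitz gradient satisfies the cocoercivity inequality $\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le L\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle$ for all $x,y$ \cite[Theorem~2.1.5]{nesterov2018}. Averaging it over the $f_j$ shows that $\langle\nabla f(x),x-x^*\rangle\ge D(x)/L$. By strong convexity, the same inner product is at least $\mu\|x-x^*\|^2$. Hence Assumption~\ref{as:main} implies
\begin{equation}\label{eq:mono}
    2\langle\nabla f(x),x-x^*\rangle\ge\mu\|x-x^*\|^2+\frac{D(x)}{L}.
\end{equation}

\subsection{Related Work}

Definition~\ref{def:agg} goes back to \cite{karimireddy2021}. Before \algname{BR-LSVRG}, variance reduction was used against Byzantine workers in \algname{Byrd-SAGA} \cite{wu2020} and \algname{Byz-VR-MARINA} \cite{gorbunov2023}. The closest work is \cite{fedin2023}, and we know of no other proof of its theorems. Its argument extends the attack-free analysis of loopless \algname{SVRG} \cite{hofmann2015,kovalev2020}; see \cite{gorbunov2020} for the general scheme. We take from \cite{kovalev2020,fedin2023} the Lyapunov function, the recursion for the reference points, and the second-moment bound, which originates in \cite{johnson2013}. The last two are reproved below.

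Several other devices that we use also have precedents. Variance-reduced methods are analyzed without function values in \cite{balamurugan2016,beznosikov2023}. The two conditions behind \eqref{eq:mono} are assumptions of \cite{beznosikov2023}, and similar ones are used with Byzantine workers in \cite{tupitsa2023}. The aggregate is treated as an inexact gradient in \cite{gaucher2026}, and robust \algname{SGD} is compared with a virtual attack-free step in \cite{otsuka2026}. Finally, a negative second-moment term absorbs errors in the analyses of \algname{PAGE} \cite{li2021} and \algname{Byz-VR-MARINA}. There it comes from the descent lemma, whereas here it comes from refreshing the reference points.

\section{Main Results}

Algorithm~\ref{alg} recalls the method. Each regular worker $i$ keeps its own reference point $w_i^k$ and moves it to the current iterate with probability $p$.

\begin{algorithm}[t]
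\caption{\algname{BR-LSVRG} \cite{fedin2023}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0$, stepsize $\gamma>0$, batchsize $b\ge1$, probability $p\in(0,1]$
\STATE $w_i^0=x^0$ for $i\in\cG$
\FOR{$k=0,1,\ldots,K-1$}
    \FOR{each $i\in\cG$, independently}
        \STATE Draw independent uniform indices $j_1,\ldots,j_b\in[m]$
        \STATE Send $g_i^k=\frac1b\sum_{t=1}^b\big(\nabla f_{j_t}(x^k)-\nabla f_{j_t}(w_i^k)+\nabla f(w_i^k)\big)$
        \STATE Set $w_i^{k+1}=x^k$ with probability $p$, and $w_i^{k+1}=w_i^k$ otherwise
    \ENDFOR
    \STATE Each worker $i\notin\cG$ sends an arbitrary vector $g_i^k$
    \STATE $x^{k+1}=x^k-\gamma\widehat g^k$, where $\widehat g^k=\mathtt{ARAgg}(g_1^k,\ldots,g_n^k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next statement contains both results of \cite{fedin2023}. Theorem~1 there is part~(i) with an additional term $32\gamma c\delta\sigma^2/(b\mu)$ on the right-hand side. Theorem~2 there is part~(ii) under the stronger requirements $\gamma\le1/(144L)$ and $b\ge c\delta/(\gamma\mu)$.

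\begin{theorem}\label{thm}
Suppose that Assumption~\ref{as:main} holds, and run Algorithm~\ref{alg} with $b\ge1$ and $0<\gamma\le p/\mu$. Put
\[
    \Psi_k=\|x^k-x^*\|^2+\frac{M\gamma^2}{p}\sigma_k^2,
    \qquad
    \sigma_k^2=\frac1G\sum_{i\in\cG}D(w_i^k).
\]
\begin{enumerate}
\item[(i)] If $M=8$, $\gamma\le\frac1{12L}$, and Assumption~\ref{as:var} holds, then for all $K\ge0$
\[
    \EE\Psi_K\le\left(1-\frac{\gamma\mu}{2}\right)^K\Psi_0+\frac{32c\delta\sigma^2}{b\mu^2}.
\]
\item[(ii)] If $M=72$, $\gamma\le\frac1{108L}$, and $b\ge\frac{c\delta}{4\gamma\mu}$, then for all $K\ge0$
\[
    \EE\Psi_K\le\left(1-\frac{\gamma\mu}{2}\right)^K\Psi_0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $k$ and write $r=x^k-x^*$, $D=D(x^k)$, and $\tau=\gamma\mu/2$, so that $\tau\le p/2\le1/2$. For an auxiliary pair $(I,J)$, uniform on $\cG\times[m]$, consider the single-sample estimator
\[
    g=\nabla f_J(x^k)-\nabla f_J(w_I^k)+\nabla f(w_I^k).
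\]
Its mean is $\nabla f(x^k)$ for every value of $I$. Let $S=\EE_k\|g\|^2$ be its second moment and $V=\EE_k\|g-\nabla f(x^k)\|^2\le S$ its variance.

\smallskip
\noindent\emph{The messages.} The regular messages are independent, and $g_i^k$ averages $b$ independent copies of $g$ conditioned on $I=i$. So $\overline g^k=\frac1G\sum_{i\in\cG}g_i^k$ has mean $\nabla f(x^k)$, and $\EE_k\|\overline g^k\|^2\le S$ by Jensen's inequality. Since variances of independent vectors add,
\begin{equation}\label{eq:pair}
    \frac{1}{G(G-1)}\sum_{i,l\in\cG}\EE_k\|g_i^k-g_l^k\|^2
    =\frac2G\sum_{i\in\cG}\EE_k\|g_i^k-\nabla f(x^k)\|^2=\frac{2V}{b}.
\end{equation}

\noindent\emph{The iterate.} Expanding the square and using \eqref{eq:mono}, we get for the attack-free step
\[
    \EE_k\|r-\gamma\overline g^k\|^2\le(1-2\tau)\|r\|^2-\frac\gamma L D+\gamma^2S.
\]
Now apply \eqref{eq:young} with $\alpha=\tau$, and Definition~\ref{def:agg} with \eqref{eq:pair}. As $1-2\tau\le(1-\tau)^2$ and $1\le\frac1{1-\tau}\le2$,
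\begin{align}
    \EE_k\|x^{k+1}-x^*\|^2
    &\le\frac{\EE_k\|r-\gamma\overline g^k\|^2}{1-\tau}
       +\frac{\gamma^2}{\tau}\EE_k\|\widehat g^k-\overline g^k\|^2\notag\\
    &\le(1-\tau)\|r\|^2-\frac\gamma L D+2\gamma^2S+\frac{4\gamma c\delta}{b\mu}V.
    \label{eq:iterate}
\end{align}

\noindent\emph{The reference points.} Let $h=\nabla f_J(w_I^k)-\nabla f_J(x^*)$. Then $\EE_k\|h\|^2=\sigma_k^2$ and
$g=\big(\nabla f_J(x^k)-\nabla f_J(x^*)\big)-\big(h-\EE_k[h\mid I]\big)$.
Centering does not increase a second moment, so \eqref{eq:young} with $\alpha=1/2$ gives $S\le2D+2\sigma_k^2$. We read this as the lower bound $\sigma_k^2\ge S/2-D$ and apply it to half of the amount $p\sigma_k^2$ that the refresh removes:
\begin{equation}\label{eq:reference}
    \EE_k\sigma_{k+1}^2=(1-p)\sigma_k^2+pD
    \le\left(1-\frac p2\right)\sigma_k^2+\frac{3p}{2}D-\frac p4S.
\end{equation}

\noindent\emph{The sum.} Add $M\gamma^2/p$ times \eqref{eq:reference} to \eqref{eq:iterate}. The coefficient of $D$ is $\frac32M\gamma^2-\frac\gamma L\le0$, because $\gamma\le\frac{2}{3ML}$ in both parts. Since $\tau\le p/2$, we obtain
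\begin{equation}\label{eq:key}
    \boxed{\;\EE_k\Psi_{k+1}\le(1-\tau)\Psi_k
    -\left(\frac M4-2\right)\gamma^2S+\frac{4\gamma c\delta}{b\mu}V.\;}
\end{equation}

In part (ii), the last two terms add up to at most $16\gamma^2(V-S)\le0$. Taking expectations and iterating proves the claim.

In part (i), the term with $S$ is zero. The vector $g-\nabla f(x^k)$ is the difference of $\nabla f_J(x^k)-\nabla f(x^k)$ and $\nabla f_J(w_I^k)-\nabla f(w_I^k)$, so $V\le4\sigma^2$ by Assumption~\ref{as:var} and \eqref{eq:young}. The last term of \eqref{eq:key} is then at most $\tau\cdot32c\delta\sigma^2/(b\mu^2)$. Taking expectations, iterating, and using $\sum_{k\ge0}\tau(1-\tau)^k=1$ proves the claim. \qed
\end{proof}

The complexity of the method follows as in \cite{fedin2023}. Suppose that
$\max\{1,\,27c\delta L/\mu,\,\sqrt{c\delta m}/2\}\le b\le m$,
and take $p=b/m$ and $\gamma=\min\{1/(108L),\,p/\mu\}$. Part~(ii) applies and gives $\EE\|x^K-x^*\|^2\le\varepsilon\Psi_0$ after
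\[
    \cO\left(\left(\frac L\mu+\frac mb\right)\log\frac1\varepsilon\right)\text{ iterations}.
\]
After the initial full gradient, an iteration costs a regular worker at most $2b+pm=3b$ oracle calls in expectation.

We close this section by comparing the two proofs, with equation numbers from the arXiv version of \cite{fedin2023}. For exact convergence, that paper first bounds the second moment of $\overline g^k$ by $f(x^k)-f(x^*)$ and $\sigma_k^2$ (its (9)). It then derives a second bound of this type for the variance of each worker (its (14)), converts it into a pairwise bound, and substitutes everything into the distance recursion. The second bound, its conversion, and the substitution are all unnecessary here: \eqref{eq:pair} is an identity, and the attack is absorbed through $V\le S$. As a result, part~(ii) takes two Young-type inequalities instead of five, and one use of smoothness instead of three. The separate pairwise computation for bounded variance (leading to its (11)) reduces to $V\le4\sigma^2$, and the two Lyapunov recursions become the single inequality \eqref{eq:key}.

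\section{Discussion}

Both convergence theorems for \algname{BR-LSVRG} are readings of \eqref{eq:key}. The proof establishes this inequality for every $M\ge8$ and $\gamma\le\min\{2/(3ML),\,p/\mu\}$. It gives exact linear convergence once the coefficient of $V$ is at most that of $-S$, that is, once
\[
    \frac{c\delta}{b}\le\frac{(M-8)\gamma\mu}{16}.
\]
For example, $M=24$ keeps the batchsize $b\ge c\delta/(\gamma\mu)$ of \cite{fedin2023} and relaxes $\gamma\le1/(144L)$ to $\gamma\le1/(36L)$. We make no claim that large batches are necessary.

Assumption~\ref{as:main} entered only through $\nabla f(x^*)=0$ and \eqref{eq:mono}. The proof therefore applies unchanged when the gradients $\nabla f_j$ are replaced by arbitrary operators with these two properties.

\end{document}
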